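\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Cq}{\mathcal{C}_q(\lambda)}
\newcommand{\op}[1]{{|\kern-0.25ex|\kern-0.25ex| #1 |\kern-0.25ex|\kern-0.25ex|}}

\begin{document}

\title{{\bf Sharp rates for nonlinear recurrent Barron functionals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
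Recurrent Barron functionals are input/output systems with state space $\ell^q$. Polynomial approximation and learning rates are known for them when the state equation is linear. We show that no such rates hold for contractive ReLU state equations, for any $1<q<\infty$, and we determine the true rate. For $d$-dimensional inputs and $L^r$ loss with $1\le r\le\min(q,2)$, the minimax error from a trajectory of length $n$ is $\exp(-(1+o(1))\sqrt{\log n/(cd)})$. The constant $c$ is an integral transform of the rate at which networks with $\ell^q$ layers can fold an interval. For $q=2$ we express it through the best constants of the ReLU on Sobolev spaces. Linear reservoirs with $N$ random readout features attain the same rate in $N$, which is optimal. Training all the weights gains at most a factor $\sqrt2$ in the exponent. Polynomial learning rates return for $q=1$ and, when the state map is a matrix, for $q=\infty$.
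\end{abstract}

\tableofcontents

\section{Introduction}

In {\bfi reservoir computing} \cite{Jaeger,Maass}, an input signal drives an untrained recurrent network, typically an {\bfi echo state network} (ESN), and a readout is fitted to its states. These models are universal \cite{GO}, and quantitative guarantees exist for several classes of targets \cite{Risk,Random}. Gonon, Grigoryeva, and Ortega \cite{GGO} introduced a particularly rich class, the {\bfi recurrent Barron functionals}, given by
\begin{align}
\bx_t&=\sigma_1(A\bx_{t-1}+C\bz_t+\mathbf B),\qquad \bx_t\in\ell^q,\quad \bz_t\in\R^d,\quad t\in\Z_-,\label{eq:state}\\
H(\bz)&=\int w\,\sigma_2(\mathbf a\cdot\bx_{-1}+\mathbf c\cdot\bz_0+b)\,\mu(dw,d\mathbf a,d\mathbf c,db).\label{eq:readout}
\end{align}
They approximate $H$ by an $N$-dimensional ESN followed by a random feature network, also called an {\bfi extreme learning machine} (ELM). When $\sigma_1$ is the identity and $1<q<\infty$, they obtain an approximation error of order $N^{-1/2}$ and a learning error of order $(\log n/n)^{1/4}$, under conditions on the reservoir and on the law of the features \cite[Theorems 3.7 and 4.2]{GGO}. For nonlinear contractive state equations they prove that finite truncations converge, without a rate \cite[Proposition 3.1]{GGO}.

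This paper determines how far those guarantees extend to the nonlinear part of the class. We take $\sigma_1$ and $\sigma_2$ to be the ReLU, assume $\op A\le\lambda<1$, and use independent uniform inputs. For every $1<q<\infty$ we prove that the number of observations needed for accuracy $\varepsilon$ in $L^{\min(q,2)}$ is
\begin{equation}\label{eq:intro}
\exp\Big((c_q(\lambda)+o(1))\,d\log^2\frac1\varepsilon\Big),\qquad
c_q(\lambda)=\int_0^\infty\frac{v_q(\rho)}{(\rho+\log(1/\lambda))^3}\,d\rho .
\end{equation}
The same expression gives the number of features needed when only the output layer is trained. The function $v_q$, which we call the {\bfi folding rate}, measures how fast a network with gain $e^\rho$ per layer can create teeth of a sawtooth. It is positive, so {\it no algorithm learns the class at a polynomial rate, even for $d=1$}. Moreover, there is a single functional in the class that ESN-ELM pairs cannot approximate at a polynomial rate, even if all their weights are trained.

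We show that $2c_q(\lambda)\log(1/\lambda)$ lies between $(1+1/\min(q,2))^{-1}$ and $1$, and that it tends to the lower value as $\lambda\to0$. The Hilbert case gives the largest constant, and there
\[
v_2(\rho)=\inf_{1\le s<3/2}\frac{\rho+\log\kappa_2(s)}{s},
\]
where $\kappa_2(s)$ is the best constant for the ReLU in the periodic $H^s$ seminorm. In contrast, the learning rate $n^{-1/4}$ survives up to a logarithm whenever the entrywise modulus of $A$ is a contraction. This covers the endpoints $q=1$ and $q=\infty$.

The closest dynamic result is due to Pan, Hutter, and B\"olcskei \cite{PHB}, who compute the metric entropy of all Lipschitz systems with exponentially fading memory. For $d=1$ it has the form \eqref{eq:intro} with constant $1/(2\log(1/\lambda))$. This gives only an upper bound for our class, whose constant turns out to be strictly smaller. In the static case, Barron functions are hard for fixed features \cite{Barron,SX}, but trained networks approximate them at the rate $N^{-1/2}$. It is also known that spectral norms alone do not control the sample complexity of networks in high input dimension \cite{GRS,DG,VSS}. We borrow from \cite{DG,VSS} the idea of applying a ReLU after a dense random matrix. The composition of sawtooth functions goes back to \cite{Telgarsky}. We know of no earlier determination of the rates for nonlinear recurrent Barron functionals.

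The proof has three steps. First, we show that any table of $D$ bits can be evaluated with depth $O(\log D)$ and gain polynomial in $D$. The class therefore contains arbitrary functions of all the input digits that can be extracted by folding, which gives the lower bounds. Second, we prove a converse: a network that is badly approximated by cosine polynomials can be converted into a sawtooth at almost no cost. This gives upper bounds with the same constant. Third, for $q=2$ we construct a feature map that one layer transforms exactly into a dilate of itself, which identifies $v_2$.

\section{Contractive ReLU functionals and the folding rate}

In this section we define the concept class, develop rules for constructing its elements, and study the constant in \eqref{eq:intro}.

\subsection{Notation}

Let $\sigma(x)=\max(x,0)$, applied componentwise. Fix $d\in\N$ and $\lambda\in(0,1)$, and set $\Lambda=\log(1/\lambda)$. Unless stated otherwise, $1<q<\infty$. We write $p$ for the conjugate exponent and put
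\[
r_q=\min(q,2),\qquad s_q=1+1/r_q .
\]
Inputs lie in $([0,1]^d)^{\Z_-}$, with the product $\gamma$ of Lebesgue measures. For functionals, $\|\cdot\|_r$ is the $L^r(\gamma)$ norm. Operator norms are written $\op\cdot$. The letter $K$ denotes constants that depend only on $q,\lambda,d$ and may change at each occurrence. These three parameters are fixed in all limits.

Periodic functions have period $2$, normalized $L^r$ norms, and Fourier coefficients with respect to $e^{i\pi kx}$. Let $S(x)=\operatorname{dist}(x,2\Z)$. The {\bfi sawtooth functions} $S_M(u)=S(Mu)$, $u\in[0,1]$, $M\in\N$, satisfy $S_M\circ S_{M'}=S_{MM'}$. For $g$ on $[0,1]$, the function $g\circ S$ is its even periodic extension. We denote by $E_M(g)$ the distance in $L^{r_q}[0,1]$ from $g$ to the span of $\cos(\pi ku)$, $0\le k\le M$.

We use three classical facts about trigonometric approximation; see \cite{DL}. Jackson's inequality gives $E_M(g)\le K\operatorname{Lip}(g)/M$. Bohr's inequality says that if $\widehat G(k)=0$ for $|k|\le m$, then the mean-zero primitive of $G$ has $L^r$ norm at most $K\|G\|_r/m$. Finally, for $1\le m<m'$ the de la Vall\'ee Poussin operator $V_{m,m'}$ is convolution with an even kernel of $L^1$ norm at most $(m'+m)/(m'-m)$. Its multipliers lie in $[0,1]$, equal $1$ for $|k|\le m$, and vanish for $|k|\ge m'$.

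\subsection{The concept class}

\begin{definition}
For $1\le q\le\infty$, the class $\Cq$ consists of the functionals \eqref{eq:state}--\eqref{eq:readout} with $\sigma_1=\sigma_2=\sigma$, linear maps $A\colon\ell^q\to\ell^q$ and $C\colon\R^d\to\ell^q$, a vector $\mathbf B\in\ell^q$, and a probability measure $\mu$ such that
\[
\op A\le\lambda,\qquad \sup_{\mathbf u\in[0,1]^d}\|C\mathbf u+\mathbf B\|_q\le1,\qquad \int|w|(\|\mathbf a\|_p+\|\mathbf c\|+|b|)\,d\mu\le1 .
\]
\end{definition}

By homogeneity, every ReLU recurrent Barron functional with $\op A\le\lambda$ is a multiple of an element of $\Cq$. The state equation is a contraction, so it has a unique bounded solution, and
\begin{equation}\label{eq:lip}
|H(\bz)|\le K,\qquad |H(\bz)-H(\bz')|\le K\sum_{t\ge0}\lambda^t\|\bz_{-t}-\bz'_{-t}\|.
\end{equation}

Let $\mathcal L$ be the set of functionals $\mathbf a\cdot\bx_{-1}$ with $\|\mathbf a\|_p\le1/2$ and a finite-dimensional state equation satisfying the bounds above. Its uniform closure is $\overline{\mathcal L}$. Since $x=\sigma(x)-\sigma(-x)$, we have $\mathcal L\subset\Cq$. More generally,
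\begin{equation}\label{eq:sum}
H_j\in\mathcal L,\quad\theta_j\ge0,\quad\sum_j\theta_j\le1\qquad\Longrightarrow\qquad\sum_j\theta_j^2H_j\in\Cq .
\end{equation}
To see this, take the direct sum of the systems and multiply $C$, $\mathbf B$, and $\mathbf a$ in the $j$-th one by $\theta_j$.

\subsection{Construction rules}

\begin{definition}
Let $E,E'$ be Banach spaces and give $E\times\R$ the maximum norm. A {\bfi network of depth} $t\ge0$ is a map
\[
E\to E',\qquad x\mapsto A_t\sigma(A_{t-1}\cdots\sigma(A_0(x,1))\cdots),
\]
with bounded linear maps $A_l$ and $t$ hidden layers that are finite-dimensional $\ell^q$ spaces. Its {\bfi gain} is $\prod_l\op{A_l}$. For a map $F$ on a compact subset of $E$, let $[F]_t$ be the infimum of the numbers $a$ such that $F$ is a uniform limit of networks of depth $t$ and gain at most $a$.
\end{definition}

Such a map is $[F]_t$-Lipschitz and satisfies $\|F(x)\|\le[F]_t\max(1,\|x\|)$. A constant $v$ has $[v]_t\le\|v\|$, and $[LF]_t\le\op L[F]_t$ for linear $L$. Since $\sigma\circ\sigma=\sigma$, we have $[F]_{t+1}\le[F]_t$ for $t\ge1$. We use these facts and the following rules throughout.

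\begin{proposition}\label{prop:rules}
The following statements hold.
\begin{description}
\item[(i)] $[\cdot]_t$ satisfies the triangle inequality and is lower semicontinuous under uniform convergence. Hence it satisfies the triangle inequality for integrals.
\item[(ii)] For scalar maps, $[(F_1,\dots,F_m)]_t^q\le\sum_i[F_i]_t^q$ when $\R^m$ carries the $\ell^q$ norm.
\item[(iii)] If $F$ takes values in a separable $L^q$ space, then $[\sigma\circ F]_{t+1}\le[F]_t$.
\item[(iv)] $[F'\circ F]_{t+t'}\le[F']_{t'}(1+[F]_t)$.
\item[(v)] A smooth function on $\R^k$ has finite $[\cdot]_1$ on every compact set.
\item[(vi)] On Euclidean spaces of any dimension, the norm $\xi\mapsto|\xi|$ has $[\cdot]_1\le K$. So does the tensor product $(\xi,\eta)\mapsto\xi\otimes\eta$ of two unit vectors.
\end{description}
\end{proposition}

\begin{proof}
Lower semicontinuity follows from the definition, and the inequalities in (i) and (ii) are clear for $t=0$. For $t\ge1$, place networks with gains $a_i$ side by side and normalize their inner matrices to norm one. For (i), give their first and last maps the norms $a_i^{1/q}$ and $a_i^{1/p}$. For (ii), give them the norms $a_i$ and $1$.

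For (iii), approximate the identity of $L^q$ strongly by conditional expectations onto finitely many disjoint sets. These are contractions onto sublattices isometric to finite-dimensional $\ell^q$ spaces, and they converge uniformly on the compact range of $F$. For (iv), feed a network for $(F,1)$ into a network for $F'$. The compositions converge because the outer networks are uniformly Lipschitz.

Taylor's formula $h(x)=h(a)+h'(a)\sigma(x-a)+\int_a^\infty h''(b)\sigma(x-b)\,db$, valid for $x\ge a$, shows that $[\cos(\omega\cdot x+\theta)]_1=O(1+|\omega|^2)$ on a compact set. Multiplying by a cutoff and expanding in a Fourier series gives (v).

For (vi), let $g,g'$ be independent standard Gaussian vectors. The maps $\xi\mapsto g\cdot\xi$ and $(\xi,\eta)\mapsto g\cdot\xi+g'\cdot\eta$ into $L^q$ have norm at most $K$. We have $|\xi|=\sqrt{2\pi}\,\E\sigma(g\cdot\xi)$. For unit vectors, rotation invariance and integration by parts give
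\[
\E[\sigma(g\cdot\xi+g'\cdot\eta)\,g\otimes g']=\frac{\xi\otimes\eta}{2\sqrt\pi}.
\]
The map $f\mapsto\E[f\,g\otimes g']$ has norm at most $K$ on $L^q$. Indeed, its adjoint satisfies $\|g^\top Ug'\|_{L^p}\le K\||Ug'|\|_{L^p}\le K\|U\|_{\rm HS}$. Now apply (iii).
\end{proof}

Part (vi) uses both $q<\infty$ and $p<\infty$. It has the following consequence.

\medskip
\noindent{\bf Tables.} Let $\pi_0(x)=\cos^2(\pi x/2)$ and $\pi_1(x)=\sin^2(\pi x/2)$. For $y\colon\{0,1\}^D\to[0,1]$ define
\begin{equation}\label{eq:table}
F_y(x)=\sum_{k\in\{0,1\}^D}y_k\prod_{i=1}^D\pi_{k_i}(x_i),\qquad x\in[0,1]^D\subset(\R^D,\|\cdot\|_q).
\end{equation}
This is the mean of $y$ at independent bits with success probabilities $\pi_1(x_i)$.

\begin{proposition}\label{prop:table}
For every $y$ we have $[F_y]_\tau\le(2D)^K$, where $\tau=\lceil\log_2D\rceil+3$.
\end{proposition}

\begin{proof}
One layer computes each unit vector $(\cos(\pi x_i/2),\sin(\pi x_i/2))$ with gain $K$. Form their tensor product $e(x)$ along a binary tree. Each level adds one layer and replaces a gain $a$ by at most $K(1+2a)$. Finally $F_y(x)=|\operatorname{diag}(\sqrt{y_k})\,e(x)|^2$, and the norm and the square take one layer each.
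\end{proof}

\noindent{\bf Sawtooth functions.} To build a sawtooth exactly, it suffices to correlate with one wave.

\begin{proposition}\label{prop:wave}
If $M\in\N$ and $\alpha=\int_0^1\varphi(u)\cos(\pi Mu)\,du\neq0$, then $[S_M]_{t+3}\le K(1+[\varphi]_t/|\alpha|)$.
\end{proposition}

\begin{proof}
For $|a|\le1$, the function $u\mapsto S(au+\theta)$ on $[0,1]$ is $1$-Lipschitz and piecewise linear with at most two kinks. Hence
\begin{equation}\label{eq:shift}
[u\mapsto\varphi(S(au+\theta))]_{t+1}\le K[\varphi]_t,\qquad |a|\le1,\ \theta\in\R.
\end{equation}
Since $\frac12\int_0^2\varphi(S(u+\theta))e^{-i\pi M\theta}d\theta=\alpha e^{i\pi Mu}$, we obtain $[e^{i\pi Mu}]_{t+1}\le K[\varphi]_t/|\alpha|$. One more layer maps $(\cos\pi Mu,\sin\pi Mu)$ to $(\cos\pi Mu,|\sin\pi Mu|)$, whose argument is $\pi S_M(u)$. The argument on the closed upper half circle extends to a smooth function on $\R^2$, so Proposition~\ref{prop:rules}(v) applies.
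\end{proof}

\noindent{\bf Recurrent realizations.} In a recurrent system each layer costs one time step and a factor $\lambda$.

\begin{proposition}\label{prop:embed}
Let $f_1,\dots,f_D\colon[0,1]\to[0,1]$ and $F\colon[0,1]^D\to\R$. Let $t_l,\tau\ge1$ and $i_l\in\{1,\dots,d\}$. If $\eta>0$ and
\[
2\eta\lambda^{-\tau}[F]_\tau\Big(1+\sum_l\lambda^{-t_l}[f_l]_{t_l}\Big)\le1,
\]
then $\bz\mapsto\eta F\big((f_l(z_{-t_l-\tau,i_l}))_{l\le D}\big)$ belongs to $\overline{\mathcal L}$.
\end{proposition}

\begin{proof}
By approximation we may assume that $f_l$ and $F$ are networks, with gains $a_l$ and $a$ in place of the brackets. Rescale $f_l$ so that its first map has norm $\lambda^{-t_l}a_l$ and all others have norm $\lambda$. Rescale $F$ so that its first map has norm $1$, its inner maps have norm $\lambda$, and its last map has norm $\lambda^{1-\tau}a$.

Take all the hidden layers together as the state. Let $A$ pass each layer to the next one, and pass the last layers of the $f_l$ jointly to the first layer of $F$. These blocks have disjoint domains, disjoint ranges, and norms at most $\lambda$, so $\op A\le\lambda$. Inputs and biases enter only in first layers, with total norm at most $\beta=1+\sum_l\lambda^{-t_l}a_l$. The last map of $F$ applied to $\bx_{-1}$ gives the required composition. Dividing $C$ and $\mathbf B$ by $\beta$ and multiplying the readout by $\eta\beta$ gives an element of $\mathcal L$.
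\end{proof}

\subsection{The folding rate}

\begin{definition}
The {\bfi folding rate} of $\ell^q$ and the associated constant are
\[
v_q(\rho)=\sup\Big\{\frac{\log M}{t}: M,t\in\N,\ 1+[S_M]_t<e^{\rho t}\Big\},\quad\rho>0,\qquad
c_q(\lambda)=\int_0^\infty\frac{v_q(\rho)}{(\rho+\Lambda)^3}\,d\rho .
\]
\end{definition}

The function $v_q$ is nondecreasing and depends only on $q$. A change of variables gives
\begin{equation}\label{eq:c}
c_q(\lambda)=\int_0^{1/\Lambda}x\,v_q(1/x-\Lambda)\,dx .
\end{equation}
Rescaling the input shows that $[S_M]_t$ is nondecreasing in $M$. The Lipschitz bound and Proposition~\ref{prop:rules}(iv) give
\begin{equation}\label{eq:submult}
[S_M]_t\ge M,\qquad 1+[S_{MM'}]_{t+t'}\le(1+[S_M]_t)(1+[S_{M'}]_{t'}).
\end{equation}

To estimate $v_q$, let $1<r\le2$ and $1\le s<1+1/r$. For continuous periodic $g$ define the Besov seminorm
\[
|g|_{s,r}^r=\int_0^\infty\|g(\cdot+h)-2g+g(\cdot-h)\|_r^r\,h^{-1-sr}\,dh,
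\]
and let $\kappa_r(s)$ be the least constant with $|\sigma(g)|_{s,r}\le\kappa_r(s)|g|_{s,r}$ for all $g$. Note that $|g|_{s,2}^2$ is a multiple of $\sum_{k\ge1}k^{2s}|\widehat g(k)|^2$. In particular $|g|_{1,2}$ is a multiple of $\|g'\|_2$, so $\kappa_2(1)=1$.

Bourdaud and Meyer \cite{BM} and Oswald \cite{Oswald} proved that $g\mapsto|g|$ is bounded on $B^s_{r,r}(\R)$ for $0<s<1+1/r$. This implies $\kappa_r(s)<\infty$. Indeed, if $g$ has no zero, then $\sigma(g)$ is $g$ or $0$. Otherwise $|g|_{s,r}$ controls $\|g\|_\infty$, because $s>1/r$, and their theorem applies to $g$ times a smooth nonnegative cutoff.

\begin{proposition}\label{prop:bounds}
For $r\in\{2,r_q\}$ and $1\le s<1+1/r$,
\begin{equation}\label{eq:vbounds}
\frac{\rho}{s_q}\le v_q(\rho)\le\frac{\rho+\log\kappa_r(s)}{s}.
\end{equation}
Consequently $1/s_q\le2\Lambda c_q(\lambda)<1$, and $2\Lambda c_q(\lambda)\to1/s_q$ as $\lambda\to0$.
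\end{proposition}

\begin{proof}
The vector $(\sigma(Mu-k))_{0\le k\le M+1}$ has $[\cdot]_1\le KM^{1+1/q}$ in $\ell^q$. Its second differences at odd $k$ are hat functions with nonoverlapping supports and sum $S_M$. Hence $S_M$ is the Euclidean norm of the vector of these differences. Passing from $\ell^q$ to $\ell^2$ costs $KM^{1/r_q-1/q}$, so $[S_M]_t\le KM^{s_q}$ for all $t\ge2$. Choosing $M=\lfloor(e^{\rho t}/(2K))^{1/s_q}\rfloor$ and letting $t\to\infty$ proves the lower bound.

For the upper bound, every matrix $A$ between finite-dimensional $\ell^q$ spaces satisfies
\[
\sum_i\Big|\sum_kA_{ik}g_k\Big|_{s,r}^q\le\op A^q\sum_k|g_k|_{s,r}^q .
\]
For $r=q$ this is Fubini's theorem. For $r=2$ it follows in the same way after embedding $L^2$ isometrically into $L^q$ by Gaussian variables, as in \cite{MZ}. Applying it layer by layer, and using Fatou's lemma for limits, gives $|f\circ S|_{s,r}\le\kappa_r(s)^t[f]_t|S|_{s,r}$. Now $0<|S|_{s,r}<\infty$ and $|S_M\circ S|_{s,r}=M^s|S|_{s,r}$. Thus $M^s\le\kappa_r(s)^t[S_M]_t$, which proves \eqref{eq:vbounds}.

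Integration yields $1/s_q\le2\Lambda c_q(\lambda)\le(1+\Lambda^{-1}\log\kappa_r(s))/s$. Taking $r=r_q$ and $s$ close to $s_q$ gives the limit. Finally, $v_q(\rho)\le\rho$ for all $\rho$, with strict inequality for large $\rho$.
\end{proof}

\subsection{Special case: Hilbert state space}

For $q=2$ the upper bound in \eqref{eq:vbounds} is exact. The difficulty is that a construction losing any constant factor per layer would change the answer.

\begin{theorem}\label{thm:hilbert}
We have $v_2(\rho)=\inf_{1\le s<3/2}(\rho+\log\kappa_2(s))/s$. In particular, $c_q(\lambda)\le c_2(\lambda)$ for all $1<q<\infty$.
\end{theorem}

\begin{proof}
Fix $v>0$ below the infimum; in particular $v<\rho$. In this proof, $K$ may also depend on $v$ and $\rho$. We show that $[S_M]_{t+5}\le Ke^{\rho t}$ for $M=\lfloor e^{vt}\rfloor$. Then $v_2(\rho')\ge v$ for all $\rho'>\rho$, which suffices because the infimum is continuous in $\rho$.

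{\it Step 1: test functions.} For a real trigonometric polynomial $g$ of degree at most $R$, put
\[
I_g(s)=\sum_{k=1}^Rk^{2s}|\widehat g(k)|^2,\qquad O_g(s)=\sum_{k=1}^Rk^{2s}|\widehat{\sigma(g)}(k)|^2 .
\]
For each $s\in[-1/2,3/2]$ there are $g$ and $R$ with $O_g(s)>e^{2(sv-\rho)}I_g(s)>0$. For $s<1$, take $g=1+\cos(\pi\,\cdot)$. For $1\le s<3/2$, use $\kappa_2(s)>e^{sv-\rho}$; polynomials suffice by Fej\'er approximation and Fatou's lemma. For $s=3/2$, take $g=\cos(\pi\,\cdot)$ and $R$ large, since $|\widehat{\sigma(g)}(2k)|\asymp k^{-2}$.

These strict inequalities persist for nearby $s$. Compactness and a partition of unity give finitely many polynomials $g_l$, a common $R$, and continuous functions $a_l\ge0$ such that on $[-1/2,3/2]$
\begin{equation}\label{eq:test}
\sum_la_l(s)I_{g_l}(s)<1,\qquad\sum_la_l(s)O_{g_l}(s)>e^{2(sv-\rho)} .
\end{equation}

{\it Step 2: a spectral profile.} Let $s(x)$ be the point of $[-1/2,3/2]$ nearest to $\delta x$, and set
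\[
w(x)=\exp\Big(-2\int_0^xs(y)\,dy\Big),\qquad m_l(x)=a_l(s(x))w(x).
\]
For fixed $y$ and $\delta\to0$, we have $w(x-y)/w(x)=e^{2ys(x)}+o(1)$ and $a_l(s(x-y))=a_l(s(x))+o(1)$, uniformly in $x$. By \eqref{eq:test} we can therefore fix $\delta>0$ such that for all $x\in\R$
\begin{equation}\label{eq:profile}
\sum_{l}\sum_{k\ge1}|\widehat{g_l}(k)|^2m_l(x-\log k)\le w(x),\qquad
\sum_{l}\sum_{k\ge1}|\widehat{\sigma(g_l)}(k)|^2m_l(x-\log k)\ge e^{-2\rho}w(x-v).
\end{equation}
Note that $w(x)\asymp\min(e^x,e^{-3x})$ is integrable.

{\it Step 3: a self-similar feature map.} Let $\Phi(u)$ be the function $x\mapsto\exp(i\pi e^xu)$ in $L^2(w\,dx;\mathbb C)$, viewed as a real Hilbert space. Give the set of triples $(l,x,\theta)$, $\theta\in[0,2]$, the finite measure $\frac14m_l(x)\,dx\,d\theta$. In its real $L^2$ space define
\[
b(l,x,\theta)=\widehat{g_l}(0),\qquad G(u)(l,x,\theta)=g_l(e^xu+\theta)-\widehat{g_l}(0).
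\]
For finitely many real $\alpha_j,u_j$, write $P(x)=|\sum_j\alpha_j\exp(i\pi e^xu_j)|^2$. Parseval's identity in $\theta$, the substitutions $x\mapsto x-\log k$, and \eqref{eq:profile} give
\begin{align*}
\Big\|\sum_j\alpha_jG(u_j)\Big\|^2&\le\int P(x)w(x)\,dx=\Big\|\sum_j\alpha_j\Phi(u_j)\Big\|^2,\\
\Big\|\sum_j\alpha_j\sigma(G(u_j)+b)\Big\|^2&\ge e^{-2\rho}\int P(x)w(x-v)\,dx=e^{-2\rho}\Big\|\sum_j\alpha_j\Phi(e^vu_j)\Big\|^2 .
\end{align*}
Hence there are linear maps with $\op U\le1$ and $\op{U'}\le e^\rho$ such that $U\Phi=G$ and
\begin{equation}\label{eq:selfsimilar}
\Phi(e^vu)=U'\sigma(U\Phi(u)+b),\qquad u\in\R .
\end{equation}

{\it Step 4: iteration.} In the variable $\xi=e^x$, the measure $w\,dx$ has density comparable to $(1+\xi^2)^{-2}$. Thus $\Phi(u)\mapsto\delta_u$ extends to an isomorphism from the closed span of the $\Phi(u)$ onto $H^{-2}(\R)$. By Taylor's formula, for $u\in[0,1]$ the functional $\delta_u$ is a bounded linear image of $(1,u,\sigma(u-\cdot))\in\R^2\oplus L^2[0,1]$. Therefore $[u\mapsto\Phi(Me^{-vt}u)]_1\le K$ on $[0,1]$. Each application of \eqref{eq:selfsimilar} adds one layer and replaces a gain $a$ by at most $e^\rho(a+\|b\|)$. It follows that $[u\mapsto\Phi(Mu)]_{t+1}\le Ke^{\rho t}$.

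Fix a smooth, even, nonzero $\psi\ge0$ supported in $(-1/2,1/2)$. Its translates by $2\Z$ are orthogonal in $H^2(\R)$, so $(\psi(x-2k))_k\in\ell^2$ is a bounded linear image of $\Phi(x)$. Taking the Euclidean norm shows that $\varphi(u)=\sum_k\psi(Mu-2k)$ has $[\varphi]_{t+2}\le Ke^{\rho t}$. Since $\int_0^1\varphi(u)\cos(\pi Mu)\,du=\int_0^1\psi(x)\cos(\pi x)\,dx>0$, Proposition~\ref{prop:wave} completes the proof.
\end{proof}

\section{Approximation}

We now measure the size of $\Cq$ at accuracy about $e^{-j}$. We {\bf (a)} find many independent degrees of freedom in the class, {\bf (b)} prove that all oscillation can be converted into folding, and {\bf (c)} deduce that a linear space of matching dimension approximates the whole class.

\subsection{Arbitrary functions of the input digits}

\begin{proposition}\label{prop:lower}
For all large $j$ there are a number $\varepsilon_j=j^{-K}e^{-j}$ and a partition of the input space into $n_j$ boxes $Q_k$ with the following properties.
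\begin{description}
\item[(i)] The boxes are translates of each other, they restrict only lags up to $Kj$, and
\[
(c_q(\lambda)-o(1))dj^2\le\log n_j\le Kj^2 .
\]
\item[(ii)] There are functionals $\psi_k\ge0$ with $\sum_k\psi_k=1$ and a set $\mathcal G$ with $\gamma(\mathcal G)\ge15/16$ such that $\psi_k=\mathbf 1_{Q_k}$ on $\mathcal G$.
\item[(iii)] For every $y\in\{0,1\}^{n_j}$, the functional $H_y=\sum_ky_k\psi_k$ satisfies $\varepsilon_jH_y\in\overline{\mathcal L}$.
\end{description}
\end{proposition}

\begin{proof}
For $t\ge1$, let $L(t,j)$ be the number of integers $l\ge0$ with $[S_{2^l}]_t\le\lambda^te^j$. These integers form an initial segment. By \eqref{eq:submult}, $L(t,j)\le Kj$, and $L(t,j)=0$ for $t>j/\Lambda$. Put $D=d\sum_tL(t,j)\le Kj^2$ and $n_j=2^D$.

Fix $x\in(0,1/\Lambda)$ and any $M_0,t_0$ with $1+[S_{M_0}]_{t_0}=e^{\rho_0t_0}$ and $\rho_0<1/x-\Lambda$. For $t=\lceil xj\rceil$ and $M=M_0^{\lfloor t/t_0\rfloor}$, inequality \eqref{eq:submult} gives $[S_M]_t\le e^{\rho_0t}\le\lambda^te^j$ once $j$ is large. Thus $2^{L(t,j)}>M$. Taking the supremum over $M_0,t_0$ yields
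\[
\liminf_{j\to\infty}\frac{L(\lceil xj\rceil,j)\log2}{j}\ge x\,v_q(1/x-\Lambda).
\]
Fatou's lemma and \eqref{eq:c} give the lower bound on $\log n_j$.

The bits $\mathbf 1\{S_{2^l}(u)>1/2\}$, $0\le l<L$, form the Gray code of $u$. Up to endpoints, each code corresponds to exactly one dyadic interval of length $2^{-L}$. Let $f_l$ be $\frac12+16D(S_{2^l}-\frac12)$ clipped to $[0,1]$. Since $S_{2^l}$ preserves Lebesgue measure, $f_l$ equals the $l$-th bit outside a set of measure $1/(16D)$. For $l<L(t,j)$ we also have $\lambda^{-t-1}[f_l]_{t+1}\le KDe^j$.

With $\tau=\lceil\log_2D\rceil+3$, define $H_y$ by evaluating the table $F_y$ at the $D$ numbers
\[
f_l(z_{-t-1-\tau,i}),\qquad t\ge1,\quad 0\le l<L(t,j),\quad1\le i\le d.
\]
Let $Q_k$ be the box on which the corresponding bits equal $k$, and let $\psi_k$ be the $k$-th product in \eqref{eq:table}. A union bound gives (ii). Propositions \ref{prop:table} and \ref{prop:embed} give (iii), because $D$ and $\lambda^{-\tau}$ are at most $j^K$.
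\end{proof}

\subsection{From oscillation to folding}

A function with a large high-frequency part need not correlate with any single wave. However, random shifts and dilations of it locate the input accurately, and a table can then produce a wave.

\begin{proposition}\label{prop:inverse}
Let $t\ge1$ and $J\ge2$. Suppose $g\colon[0,1]\to\R$ satisfies $[g]_t\le1$ and $E_M(g)\ge e^{-J}$. Then
\[
[S_{M'}]_{t+\lceil K\log J\rceil}\le J^Ke^J\qquad\text{for all integers }1\le M'\le M/K .
\]
\end{proposition}

\begin{proof}
Write $r=r_q$. We may assume $M\ge2$.

{\it Step 1: separation in the mean.} Let $G=(I-V_{h,2h})(g\circ S)$ with $h=\lfloor M/2\rfloor$. Then $\|G\|_\infty\le4$ and $\varepsilon:=\|G\|_r\ge e^{-J}$. For $\omega=(a,\theta)$ uniform on $[-1,1]\times[0,2]$, put $G_\omega(u)=G(au+\theta)$. By \eqref{eq:shift}, $[G_\omega]_{t+1}\le K$.

The pair $(G_\omega(u),G_\omega(u'))$ has the law of $(G(\theta),G(\theta+a(u'-u)))$. It is exchangeable, because $a$ is symmetric. By Bohr's inequality, the average over $a$ of its second entry has $L^r$ norm at most $K\varepsilon/(M|u-u'|)$. Jensen's inequality therefore gives a constant $K_0$ such that
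\begin{equation}\label{eq:far}
\big(\E|G_\omega(u)-G_\omega(u')|^r\big)^{1/r}\ge\varepsilon/2\qquad\text{whenever }|u-u'|\ge K_0/M .
\end{equation}
We call such pairs $u,u'\in[0,1]$ {\it far}.

{\it Step 2: separation by a few bounded functions.} For a sign $\pm$, an integer $m$, and independent copies $\omega_1,\dots,\omega_m$ of $\omega$, define
\[
f(u)=\min\Big(1,\ \frac1{16\,m^{1/r}\varepsilon}\Big(\sum_{i=1}^m\sigma(\pm G_{\omega_i}(u))^2\Big)^{1/2}\Big).
\]
The vector $(\sigma(\pm G_{\omega_i}))_i$ has $[\cdot]_{t+2}\le Km^{1/q}$ in $\ell^q$, and hence at most $Km^{1/r}$ in $\ell^2$. Thus $[f]_{t+4}\le Ke^J$, whatever $m$ is.

Fix a far pair. By \eqref{eq:far}, for one of the signs the variables $X=\sigma(\pm G_\omega(u))$ and $X'=\sigma(\pm G_\omega(u'))$ satisfy $\E|X-X'|^r\ge(\varepsilon/4)^r$. Values of $|X-X'|$ below $\varepsilon/8$ contribute at most half of this bound, and at most $KJ$ dyadic ranges cover $[\varepsilon/8,4]$. So there is $\alpha\le4$ for which $\beta=\P(|X-X'|\ge\alpha)$ satisfies $\alpha^r\beta\ge\varepsilon^r/(KJ)$. Let $m$ be the power of two in $[1/\beta,2/\beta)$. Then
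\[
m\le e^{KJ},\qquad\alpha\ge m^{1/r}\varepsilon/(KJ).
\]
Let $X_i,X_i'$ correspond to $\omega_i$. With probability at least $1-1/e$, some $i$ has $|X_i^2-X_i'^2|\ge|X_i-X_i'|^2\ge\alpha^2$. The variables $X_i^2-X_i'^2$ are independent and symmetric. Hence the modulus of their sum is at least $\alpha^2$ with probability at least $(1-1/e)/2$.

Moreover, $\E(\sum_iX_i^2)^{1/2}\le m^{1/r}\varepsilon$ because $r\le2$. By Markov's inequality, the truncation in $f$ is active at $u$ or $u'$ with probability at most $1/8$. Therefore, with probability at least $1/6$,
\[
|f(u)-f(u')|\ge\tfrac12|f(u)^2-f(u')^2|\ge\delta:=1/(KJ^2).
\]

Now also draw the sign and the power of two $m\le e^{KJ}$ uniformly at random. Every far pair is then $\delta$-separated by $f$ with probability at least $1/(KJ)$. All these functions are $Ke^J$-Lipschitz, so it suffices to separate the pairs in a net of size $e^{KJ}$. A union bound gives $\nu\le KJ^2$ functions $f_1,\dots,f_\nu$ of this form with
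\[
\max_{i\le\nu}|f_i(u)-f_i(u')|\ge\delta/2\qquad\text{for all far pairs.}
\]

{\it Step 3: decoding.} We have $|\pi_1(x)-\pi_1(x')|\ge|x-x'|^2$ on $[0,1]$. Thus the vectors $\mathbf p(u)=(\pi_1(f_i(u)))_i$ separate far pairs by $\delta'=\delta^2/4$ in the maximum norm. For each $i$, draw $\lceil J^K\rceil$ independent bits with success probability $p_i(u)$. By Chebyshev's inequality, the vector of empirical means is within $\delta'/3$ of $\mathbf p(u)$ with probability at least $15/16$.

For each outcome $k$ of the bits, choose a point $u_k$ such that $\mathbf p(u_k)$ is within $\delta'/3$ of the empirical means, or $u_k=0$ if there is none. Then $|u_k-u|<K_0/M$ with probability at least $15/16$. Set $y_k=(1+\cos\pi M'u_k)/2$. Let $\varphi(u)$ be the table $F_y$ evaluated at the $f_i(u)$, each repeated $\lceil J^K\rceil$ times. For $M'\le M/K$,
\[
\Big|\varphi(u)-\frac{1+\cos\pi M'u}{2}\Big|\le\frac1{16}+\frac{\pi M'K_0}{2M}\le\frac18,
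\]
so $\int_0^1\varphi(u)\cos(\pi M'u)\,du\ge1/8$. Proposition~\ref{prop:table} gives $[\varphi]_{t+\lceil K\log J\rceil}\le J^Ke^J$, and Proposition~\ref{prop:wave} concludes the proof.
\end{proof}

\subsection{Approximation by cosine polynomials}

A {\bfi section of $H$ at lag $t$} is a function of one variable $u=z_{-t,i}$, obtained by freezing all the other input entries.

\begin{proposition}\label{prop:section}
Every section $g$ of $H\in\Cq$ at lag $t\ge1$ satisfies $[g-g(0)]_{t+1}\le10\,t\lambda^{t-1}$.
\end{proposition}

\begin{proof}
The frozen inputs act as biases that need not decay with the lag, so we first reduce them. Let $y\colon[0,1]\to\ell^q$ be Lipschitz and set $e_i=\int_0^1|y_i'|$. Minkowski's inequality gives $\|e\|_q\le\operatorname{Lip}(y)$. Let $b_i$ be $y_i(0)$ clipped to $[-e_i,e_i]$. A coordinate that is clipped never changes sign, so $\sigma(y)-\sigma(y(0))=\sigma(y-y(0)+b)-\sigma(b)$. Hence
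\[
[\sigma(y)-\sigma(y(0))]_{l+1}\le[y-y(0)]_l+2\operatorname{Lip}(y).
\]
The argument of $\sigma$ in the state equation at time $-t+l$ is $2\lambda^l$-Lipschitz in $u$, and it is affine for $l=0$. By induction, $[\bx_{-t+l}(\cdot)-\bx_{-t+l}(0)]_{l+1}\le(4l+6)\lambda^l$. One more application bounds each centered integrand in \eqref{eq:readout} by $(4t+6)\lambda^{t-1}|w|\|\mathbf a\|_p$. Integrating with respect to $\mu$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $T=\lceil j/\Lambda\rceil$, $D=d(T+1)$, and $\zeta=(\bz_0,\dots,\bz_{-T})\in[0,1]^D$. There are a set $\Gamma_j\subset\Z^D$ and multipliers $m_k\in[0,1]$, both invariant under coordinatewise sign changes, with
\[
\log|\Gamma_j|\le(c_q(\lambda)+o(1))dj^2,\qquad\max_{k\in\Gamma_j}\|k\|_1\le e^{Kj},
\]
such that for every $H\in\Cq$ the coefficients $h_k=m_k\int H\prod_i\cos(\pi k_i\zeta_i)\,d\gamma$ satisfy
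\[
\Big\|H-\sum_{k\in\Gamma_j}h_k\cos(\pi k\cdot\zeta)\Big\|_{r_q}\le Kje^{-j},\qquad\sum_{k}h_k^2\le K .
\]
\end{proposition}

\begin{proof}
Let $M(t,j)$ be the least $M\ge1$ such that $E_M(g)\le e^{-j}$ for all sections $g$ at lag $t$ of elements of $\Cq$. By \eqref{eq:lip} and Jackson's inequality, $M(t,j)\le Ke^j$.

Fix $x\in(0,1/\Lambda)$ and $\rho>1/x-\Lambda$. Let $t=\lceil xj\rceil$ and $M=M(t,j)-1$. If $M\ge1$, some section has $E_M(g)>e^{-j}$. Apply Proposition~\ref{prop:inverse} to $(g-g(0))/(10t\lambda^{t-1})$, with $J=j-\Lambda t+O(\log j)$. Either $M<K$, or there is $t'=t+O(\log j)$ with $1+[S_{\lfloor M/K\rfloor}]_{t'}<e^{\rho t'}$, provided $j$ is large. The definition of $v_q$ now gives
\[
\limsup_{j\to\infty}\frac{\log M(\lceil xj\rceil,j)}{j}\le x\,v_q(\rho).
\]
The monotone function $v_q$ is continuous almost everywhere. Letting $\rho\downarrow1/x-\Lambda$ and using the reverse Fatou lemma and \eqref{eq:c}, we get $\sum_{t=0}^T\log M(t,j)\le(c_q(\lambda)+o(1))j^2$.

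Let $H_T$ be the conditional expectation of $H$ given $\zeta$, extended evenly and periodically in each variable. By \eqref{eq:lip}, $\|H-H_T\|_\infty\le Ke^{-j}$. In each variable of lag $t$, apply $V=V_{M(t,j),(D+1)M(t,j)}$. This operator has norm at most $1+2/D$ and fixes the polynomials of degree $M(t,j)$. Hence $\|(I-V)g\|_{r_q}\le4e^{-j}$ for each section, and the same holds for $H_T$ by averaging.

Telescoping over the $D$ variables gives a total error of at most $4e^2De^{-j}$. The product of the operators has the stated form, with $\log|\Gamma_j|\le d\sum_t\log M(t,j)+D\log(2D+2)$. Parseval's identity bounds $\sum_kh_k^2$.
\end{proof}

\subsection{Main approximation result}

Let $\mathcal A_N$ be the set of ESN-ELM pairs of size $N$. These consist of a state equation \eqref{eq:state} on $\R^N$, with $\sigma_1$ the identity or the ReLU, and a readout
\[
\widehat H(\bz)=\sum_{i=1}^NW_i\,\sigma(\mathbf a^{(i)}\cdot\bx_{-1}+\mathbf c^{(i)}\cdot\bz_0+b_i).
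\]
We require a unique bounded solution for each input, but place no bounds on the weights. Define
\[
\mathcal R(x)=\exp\Bigg(-\sqrt{\frac{\log x}{d\,c_q(\lambda)}}\Bigg).
\]

\begin{theorem}\label{thm:approx}
Let $1<q<\infty$ and $1\le r\le\min(q,2)$. The following hold as $N\to\infty$.
\begin{description}
\item[(i)] There are a contractive linear reservoir and a law for IID hidden weights $(\mathbf a^{(i)},\mathbf c^{(i)},b_i)$ such that
\[
\sup_{H\in\Cq}\E\inf_{W\in\R^N}\|H-\widehat H\|_r\le\mathcal R(N)^{1+o(1)}.
\]
\item[(ii)] If $\mathcal V$ is the span of any $N$ random functionals, then
\[
\sup_{H\in\Cq}\E\inf_{\widehat H\in\mathcal V}\|H-\widehat H\|_r\ge\mathcal R(N)^{1+o(1)}.
\]
\item[(iii)] There is one $H\in\Cq$, independent of $N$, with $\inf_{\widehat H\in\mathcal A_N}\|H-\widehat H\|_r\ge\mathcal R(N)^{\sqrt2+o(1)}$.
\end{description}
\end{theorem}

\begin{proof}
Write $c=c_q(\lambda)$ and let $\delta\in(0,1)$ be arbitrary.

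(i) Take $j=\lfloor(1-\delta)\sqrt{\log N/(dc)}\rfloor$ in Proposition~\ref{prop:upper}. A damped delay line with $dT\le N$ states makes every linear function of $\zeta$ available to the readout. Let $R=\max_k\|k\|_1$. For $|x|\le R$ we have $\cos\pi x=\int_{-R-1}^{R+1}\chi(b)\sigma(x-b)\,db$, where $\chi$ is the second derivative of a smoothly cut off cosine and $|\chi|\le K$.

Draw $N$ features $\sigma(k\cdot\zeta-b)$ with $(k,b)$ uniform on $\Gamma_j\times[-R-1,R+1]$, and give each the weight $|\Gamma_j|(2R+2)h_k\chi(b)/N$. Their sum is an unbiased estimate of the cosine polynomial. Its variance is at most $K|\Gamma_j|R^4/N$, which is below $N^{-\delta}$ for large $N$. The expected error is thus at most $Kje^{-j}+N^{-\delta/2}$, and (i) follows.

For the lower bounds it suffices to take $r=1$. We use Proposition~\ref{prop:lower}. Let $\bz$ be distributed as $\gamma$ conditioned on one fixed box, and let $\bz^k$ be its translate in $Q_k$. Fix $\eta>0$, a bounded functional $G$, and a family $\mathcal A$ of functionals. Suppose that, for each $\bz$, at most $e^{n_j/16}$ patterns
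\[
\big(\mathbf 1\{\widehat H(\bz^k)\ge G(\bz^k)+\eta/2\}\big)_k,\qquad\widehat H\in\mathcal A,
\]
occur. We claim that for large $j$ and $y$ uniform on $\{0,1\}^{n_j}$,
\begin{equation}\label{eq:count}
\E_y\inf_{\widehat H\in\mathcal A}\|G+\eta H_y-\widehat H\|_1\ge\eta/32 .
\end{equation}
Choose any approximant for each $y$. By Hoeffding's inequality, $y$ is within Hamming distance $n_j/4$ of a given pattern with probability at most $e^{-n_j/8}$. So for each $\bz$ the expected fraction of mismatches is at least $1/8$. The expected fraction of points $\bz^k$ outside $\mathcal G$ is at most $1/16$. Each mismatch in $\mathcal G$ causes an error of at least $\eta/2$, and averaging over $\bz$ proves \eqref{eq:count}.

To count patterns, we use that $m$ polynomials of degree at most $\Delta$ in $P$ variables have at most $2(2em\Delta)^P$ sign patterns \cite[Theorem 8.3]{AB}.

(ii) An $N$-dimensional space has at most $2(2en_j)^N$ patterns. This is below $e^{n_j/16}$ for $j=\lceil(1+\delta)\sqrt{\log N/(dc)}\rceil$ and large $N$. Apply \eqref{eq:count} with $G=0$ and $\eta=\varepsilon_j$, and average over $\mathcal V$. The claim follows because $\varepsilon_jH_y\in\overline{\mathcal L}$.

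(iii) The inputs $\bz^k$ agree beyond lag $Kj$. By uniqueness of solutions they have a common state at that time, which we treat as $N$ further parameters. There are then at most $KN^2$ parameters.

We count layer by layer, as in \cite{BMM}. Once the earlier signs are fixed, each of the at most $Kj$ remaining steps involves at most $Nn_j$ polynomials of degree at most $Kj$. The logarithm of the number of patterns of $\mathcal A_N$ is therefore at most $KN^2j\log(KNn_jj)$. Hence \eqref{eq:count} holds for $\mathcal A_{N_j}$, where $N_j=\lfloor\sqrt{n_j}/j^2\rfloor$, for large $j$ and every $G$.

Let $j$ run through all sufficiently large multiples of $7$, and set $\eta_j=j^{-4}\varepsilon_j$. We define functionals $H^{(j)}$ inductively. Apply \eqref{eq:count} with $\eta=\eta_j$ and $G=\sum_{i<j}H^{(i)}$, and select a $y$ for which the infimum is at least $\eta_j/32$. Choose $H^{(j)}\in j^{-4}\mathcal L$ within uniform distance $\eta_j/200$ of $\eta_jH_y$.

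By \eqref{eq:sum}, $H=\sum_jH^{(j)}$ lies in $\Cq$. The terms after the $j$-th have total size at most $2\eta_j/(e^7-1)<\eta_j/200$. So $H$ is at distance at least $\eta_j/50$ from $\mathcal A_{N_j}$. For large $N$, the first admissible $j\ge(1+\delta)\sqrt{2\log N/(dc)}$ has $N_j\ge N$. This proves (iii).
\end{proof}

\begin{remark}
{\bf Metric entropy.} The $L^r$ covering numbers $\mathcal N(\varepsilon)$ of $\Cq$, $1\le r\le r_q$, satisfy
\[
\log\log\mathcal N(\varepsilon)\sim c_q(\lambda)\,d\log^2(1/\varepsilon).
\]
For the upper bound, cover the Euclidean ball of coefficients in Proposition~\ref{prop:upper}. For the lower bound, choose greedily at least $e^{n_j/8}$ vectors $y$ at mutual Hamming distance at least $n_j/4$ in Proposition~\ref{prop:lower}.
\end{remark}

\section{Learning from a single trajectory}

Let the inputs $\mathbf Z$ have law $\gamma$, and suppose that we observe $(\mathbf Z_t,Y_t)$ for $t=0,\dots,-n+1$, where
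\[
Y_t=H(\dots,\mathbf Z_{t-1},\mathbf Z_t)+\xi_t .
\]
The noise variables are IID and independent of $\mathbf Z$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. By \eqref{eq:lip}, the data form a bounded causal Bernoulli shift with geometric decay, as assumed in \cite[Theorem 4.2]{GGO}.

\begin{theorem}\label{thm:learning}
Let $1<q<\infty$ and $1\le r\le\min(q,2)$. With the infimum taken over all estimators,
\[
\inf_{\widehat H}\sup_{H\in\Cq}\E\|\widehat H-H\|_r=\exp\Bigg(-(1+o(1))\sqrt{\frac{\log n}{d\,c_q(\lambda)}}\Bigg).
\]
\end{theorem}

\begin{proof}
Write $c=c_q(\lambda)$ and let $\delta\in(0,1)$. For the upper bound, take $j=\lfloor(1-\delta)\sqrt{\log n/(dc)}\rfloor$ in Proposition~\ref{prop:upper}. Estimate $h_k$ by averaging $m_kY_t\prod_i\cos(\pi k_i\zeta_{t,i})$ over the $n-T$ observed windows $\zeta_t=(\mathbf Z_t,\dots,\mathbf Z_{t-T})$.

The summands are bounded and have mean $h_k$. Consider two of them at distance $l>T$. By \eqref{eq:lip}, the later one is within $K\lambda^l$ of a variable independent of the earlier one, so their covariance is at most $K\lambda^l$. Each estimate thus has variance at most $KT/n$. By Parseval's identity, the estimated polynomial has risk at most
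\[
Kje^{-j}+K\sqrt{|\Gamma_j|T/n}\le Kje^{-j}+n^{-\delta/2}
\]
for large $n$.

For the lower bound we use Assouad's method \cite{Tsybakov}, and we let the estimator see all of $\mathbf Z$. The square root of the noise density has a derivative of $L^2$ norm $\pi/2$. The squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$ is subadditive over products, and its square root dominates total variation. Conditioning on $\mathbf Z$ therefore shows that the laws of the data under $H$ and $H'$ are at total variation distance at most $\frac\pi2\sqrt n\,\|H-H'\|_2$.

Take $j=\lceil(1+\delta)\sqrt{\log n/(dc)}\rceil$ in Proposition~\ref{prop:lower}, so that $n_j\ge n$ and $\varepsilon_j\le1/4$ for large $n$. Draw the target uniformly from the functionals $\varepsilon_jH_y$. If $y$ and $y'$ differ only at $k$, then the two $L^1$ losses of any estimate on $Q_k\cap\mathcal G$ add up to at least $\varepsilon_j\gamma(Q_k\cap\mathcal G)$. The average $L^1$ risk is thus at least
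\[
\frac{\varepsilon_j}2\sum_k\gamma(Q_k\cap\mathcal G)\Big(1-\frac\pi2\sqrt n\,\varepsilon_j\|\psi_k\|_2\Big)
\ge\frac{\varepsilon_j}2\Big(\frac{15}{16}-\frac\pi2\varepsilon_j\sqrt{\frac n{n_j}}\Big)\ge\frac{\varepsilon_j}4 .
\]
Here we used $\gamma(Q_k)=1/n_j$ and $\sum_k\|\psi_k\|_2^2\le1$. Replacing the finitely many targets by close elements of $\mathcal L$ changes the loss and total variation bounds arbitrarily little. Since $\delta$ was arbitrary, the theorem follows.
\end{proof}

\begin{remark}
{\bf Mean square error.} For $q\ge2$, the theorem covers the $L^2$ loss used in \cite{GGO}. For $1<q<2$, the minimax $L^2$ risk lies between $\mathcal R(n)^{1+o(1)}$ and $\mathcal R(n)^{q/2+o(1)}$. This follows by clipping the estimator and using $\|f\|_2^2\le\|f\|_\infty^{2-q}\|f\|_q^q$. In both cases the risk decays more slowly than every power of $n$.
\end{remark}

The construction of tables relies on cancellations within $A$. We conclude by showing that a stability condition which ignores cancellations restores a polynomial rate. The proof adapts the peeling argument of \cite{GRS}.

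\begin{proposition}\label{prop:regular}
Let $1\le q\le\infty$. Consider the elements of $\Cq$ for which $A$ is a matrix whose entrywise modulus $|A|$ has norm at most $\lambda$ on $\ell^q$. Their minimax $L^2$ risk is at most $K(\log n)^{1/2}n^{-1/4}$ for $n\ge2$. This subclass is all of $\Cq$ when $q=1$, and it contains all elements given by matrices when $q=\infty$.
\end{proposition}

\begin{proof}
The last claim holds because the norms in question are the suprema of the absolute column and row sums, respectively.

Let $T=\lceil\log n/\Lambda\rceil$. Starting the system from zero at time $-T-1$ changes $H$ by at most $K/n$. Let $\mathcal D_0$ consist of the constant $1$ and the input coordinates at lags $0,\dots,T$. Set $\mathcal D_{l+1}=\mathcal D_l\cup\sigma(\overline{\operatorname{aco}}\,\mathcal D_l)$, where $\overline{\operatorname{aco}}$ is the closed absolutely convex hull.

Put $u_i=|B_i|+\sum_k|C_{ik}|$ and $e=\sum_{l\ge0}|A|^lu$. Then $\|e\|_q\le(2d+1)/(1-\lambda)$ and $e=|A|e+u$. By induction, the $i$-th state coordinate after $l$ steps lies in $e_i\mathcal D_l$. The truncated functional therefore lies in $\mathcal F=K\,\overline{\operatorname{aco}}\,\mathcal D_{T+1}$.

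For $m$ fixed inputs, independent random signs $\epsilon_i$, and $\theta>0$, let
\[
R_l=\E\exp\Big(\theta\sup_{f\in\mathcal D_l}\Big|\sum_{i\le m}\epsilon_if(\bz^i)\Big|\Big).
\]
The contraction inequality \cite[(4.20)]{LT} states that applying $\sigma$ to a class does not increase this expectation when the absolute value is omitted. Hence $R_{l+1}\le3R_l$. Also $R_0\le2|\mathcal D_0|e^{\theta^2m/2}$. Jensen's inequality and optimization over $\theta$ bound the Rademacher complexity of $\mathcal F$ by $K\sqrt{T/m}$.

Now use $m=\lfloor n/(T+1)\rfloor$ disjoint windows of the trajectory. Up to errors of $K/n$ in the outputs, they form an IID sample from the truncated model. By symmetrization and contraction, a $1/n$-minimizer of the empirical square loss over $\mathcal F$ has $\E\|\widehat H-H\|_2^2\le K\sqrt{T/m}\le K\log n/\sqrt n$.
\end{proof}

\section{Conclusions}

The polynomial guarantees of \cite{GGO} cannot be extended from linear to contractive ReLU state equations on any $\ell^q$ with $1<q<\infty$. For that class, the number of observations, the number of fixed features, and the metric entropy all grow like $\exp((c_q(\lambda)+o(1))d\log^2(1/\varepsilon))$. The constant comes from a one-dimensional folding problem, which we solved for $q=2$ in terms of the Sobolev constants of the ReLU. Requiring $|A|$ to be a contraction recovers a polynomial learning rate.

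Three points remain open. We have no formula like Theorem~\ref{thm:hilbert} for $q\ne2$. We have not determined the constant for the $L^2$ loss when $q<2$. Finally, we do not know whether fully trained networks attain the factor $\sqrt2$ that Theorem~\ref{thm:approx}(iii) allows.

\end{document}
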